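\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Otr}{\OPT_{\mathrm{tr}}}
\newcommand{\Oct}{\OPT_{\mathrm{ct}}}
\newcommand{\Ohf}{\OPT_{\mathrm{hf}}}
\newcommand{\Onp}{\OPT_{\mathrm{np}}}
\newcommand{\MST}{\mathsf{MST}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\arm}{\mathrm{arm}}
\newcommand{\paid}{\mathrm{paid}}

\title{Handovers between Unit-Capacity Drones: Their Exact Benefit, and Inapproximability when Waiting Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative delivery, drones of different speeds carry one package at a time and may hand packages over to each other. We determine how much handovers can save. With $h$ speeds and any number of packages, the best schedule without handovers, in which a drone may still set down and resume its own packages, costs at most $\beta_h=1/(h(2^{1/h}-1))<1/\ln 2$ times the optimum. This is tight whether or not waiting time is charged. We then prove two hardness results for the total travel time when waiting is free. For instances whose packages are long compared with a spanning tree of the sources and a fastest depot, we give an algorithm whose ratio approaches $\beta_h$, and we show that every smaller constant is NP-hard for $h\ge2$. For general instances, it is NP-hard to achieve ratio $3/2$ with ten speeds, and ratio $1.519$ with a sufficiently large constant number of speeds.
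\end{abstract}

\section{Introduction}

A fleet of drones can share a set of delivery requests in two ways. It can divide the packages among the drones, or it can relay a package through several drones. Erlebach, Luo and Zhang~\cite{ELZ} study this choice for unit-capacity drones of different speeds in the Min-Sum Collaborative Delivery (Min-Sum CD) problem. They prove that non-preemptive schedules are within a factor $3$ of preemptive ones, and they give a $12$-approximation for the non-preemptive problem. Their algorithm therefore approximates the preemptive optimum without ever using a handover.

We ask how much such an algorithm must lose, and whether an efficient algorithm that uses handovers can recover the loss. Two distinctions matter. First, a non-preemptive schedule forbids handovers, but it also forbids a drone to interrupt its own delivery. We call a schedule \emph{handover-free} if it obeys the first restriction. Second, the objective in~\cite{ELZ} is the sum of the drones' completion times, which charges a drone for waiting at a handover. The total time in motion, studied as energy by B\"artschi et al.~\cite{BCD}, does not. The two objectives have the same optimum over handover-free schedules, and also over non-preemptive ones.

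Let
\[
\beta_h=\frac{1}{h(2^{1/h}-1)},
\]
so that $\beta_1=1$, $\beta_2\approx1.207$, and $\beta_h$ tends to $1/\ln2\approx1.443$ from below. Our contributions are the following.
(1) With $h$ speeds, the worst-case gap between handover-free and preemptive schedules is exactly $\beta_h$, under both objectives. We also note that the best constant in place of the factor $3$ of~\cite{ELZ} is $2$; that upper bound is due to~\cite{BCD}.
(2) We give a polynomial-time non-preemptive algorithm whose ratio approaches $\beta_h$ on \emph{long-haul} instances, where the sources are cheap to connect. When waiting is free and $h\ge2$, beating $\beta_h$ on these instances is NP-hard, even for algorithms that use handovers.
(3) When waiting is free, the general preemptive problem is NP-hard to approximate within $1.519$. Ten speeds suffice to exclude ratio $3/2$, so the problem is strictly harder to approximate than metric TSP~\cite{Chr}, unless $\mathrm{P}=\mathrm{NP}$. We do not prove the hardness results in (2) and (3) for the objective that charges waiting.

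Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:gap} determines the gaps, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:hard} proves both hardness results with one reduction. Section~\ref{sec:concl} concludes.

\subsection{Related Work}\label{sec:related}

\paragraph{Benefit of Collaboration.}
B\"artschi et al.~\cite{BCD} introduced the gap between handover-free and unrestricted schedules, with free waiting. They showed that it is $1/\ln2$ for one package and at most $2$ in general, and that it approaches $2$ as the capacity grows. For unit capacity and many packages, their bounds leave the range $[1/\ln2,\,2]$. Lemma~\ref{lem:threshold} is a discrete form of their single-package argument, and the use of reversed routes also comes from their work. Their lower-bound example is a long relay in which the drones mostly wait, so it does not give the same bound for the objective of~\cite{ELZ}.

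\paragraph{Hardness of Pickup and Delivery.}
For unit capacity and unrestricted movement, the explicit inapproximability bounds that we know of in the literature are below $1.01$. Examples are $367/366$ for planning a single agent's route~\cite{BCD} and the bounds for metric TSP, such as $123/122$~\cite{KLS}. Much larger bounds are known for Dial-a-Ride with growing capacity, both with preemption~\cite{Gor} and without it~\cite{ZX}. They give nothing for capacity one.

\paragraph{Techniques.}
Our algorithm adapts the large-arcs method of Frederickson, Hecht and Kim~\cite{FHK}. Our reduction uses high girth to keep packages on prescribed paths, as in Andrews~\cite{And} and G{\o}rtz~\cite{Gor}. It also uses Feige's partition systems~\cite{Fei} and random copies of variables in the manner of Trevisan~\cite{Tre}. Hiken and Wein~\cite{HW} encode Label Cover in token swapping by routes that help each other when their labels agree. The new ingredients here are a lattice with widely separated side lengths, which makes fast drones scarce, and a network in which handovers pay off only if many packages choose consistent routes.

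\section{Preliminaries}\label{sec:prelim}

An instance consists of a finite metric space $(X,d)$, packages $(s_i,t_i)$, and drones, each with a depot in $X$ and a speed. The distinct speeds are $p_1>\dots>p_h$. A drone of speed $p_l$ has \emph{level} $l$ and \emph{weight} $w_l=1/p_l$. Drones start at time $0$, move between points of $X$, carry at most one package at a time, and need not return. Every package must be brought from its source $s_i$ to its target $t_i$. As in~\cite{ELZ}, we allow $s_i=t_i$. Such a \emph{point request} is served when a drone is at $s_i$ and holds no other package.

\begin{definition}[Types of Schedules]
In a \emph{preemptive} schedule, a package may be set down at any point and picked up later by any drone. A preemptive schedule is \emph{handover-free} if every package is handled by only one drone. It is \emph{non-preemptive} if no package is set down before it reaches its target.
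\end{definition}

\begin{definition}[Objectives]
The \emph{travel cost} of a schedule is the total time that the drones spend moving. Its \emph{completion cost} is the sum of the times at which the drones finish. We write $\Otr$ and $\Oct$ for their minima over preemptive schedules.
\end{definition}

Without handovers no drone has to wait. We can therefore write $\Ohf$ and $\Onp$ for the handover-free and non-preemptive optima under either objective, and we have
\begin{equation}\label{eq:chain}
w_1\sum_i d(s_i,t_i)\le\Otr\le\Oct\le\Ohf\le\Onp .
\end{equation}
The \emph{trajectory} of a package is the walk along which it is carried. For numbers $n_1,\dots,n_h\ge0$ we always write
\begin{equation}\label{eq:T}
T_l=\sum_{i=1}^h n_i+\sum_{i>l}n_i\qquad(0\le l\le h).
\end{equation}
Thus $n_l=T_{l-1}-T_l$ and $T_0=2T_h$.

\section{From Preemptive to Handover-Free}\label{sec:gap}

We first record the gap for non-preemptive schedules. Its worst case needs no collaboration at all.

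\begin{observation}
The supremum of $\Onp/\Oct$ is $2$.
\end{observation}

\begin{proof}
Theorem~8 of~\cite{BCD} gives $\Onp\le2\Otr$ for unit capacity. Conversely, take the points $0,\dots,n$ on a line, one drone of speed $1$ at $0$, a package $(0,n)$, and a point request at every point. Then $\Oct=n$. Suppose that a non-preemptive schedule reaches point $j$, and no further, before it picks up the package. Its cost is at least $2j+n+(n-j-1)\ge2n-1$.
\end{proof}

To remove only the handovers, we discard all drones below a suitable speed.

\begin{lemma}\label{lem:threshold}
If $n_1,\dots,n_h\ge0$ are not all zero, then some level $l$ with $n_l>0$ satisfies $w_lT_l\le\beta_h\sum_iw_in_i$.
\end{lemma}

\begin{proof}
Let $K$ be the minimum of $w_lT_l$ over the levels with $n_l>0$. The ratios $T_{l-1}/T_l$ have product $2$, so the AM--GM inequality gives
\[
\sum_lw_ln_l\ge K\sum_l\Bigl(\frac{T_{l-1}}{T_l}-1\Bigr)\ge Kh(2^{1/h}-1).\qedhere
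\]
\end{proof}

Consider a preemptive schedule in which the drones of level $i$ travel a total distance $n_i$. Fix a level $l$. Call a drone \emph{fast} if its level is at most $l$, and \emph{slow} otherwise. Form a directed multigraph with three kinds of arcs:
\begin{itemize}
\item an arc from $s_i$ to $t_i$ for each package, which stands for its whole trajectory and has the same length;
\item an arc for each empty move of any drone;
\item an empty arc in the reverse direction for each move of a slow drone.
\end{itemize}

\begin{lemma}\label{lem:decomp}
These arcs have total length $T_l$. They can be partitioned into closed walks and one, possibly empty, walk from the depot of each fast drone.
\end{lemma}

\begin{proof}
The length is immediate because each move carries at most one package. For each fast drone, add a dummy arc from its final position to its depot. Every route is now closed, by a dummy arc or by its reversal. Replacing a trajectory by one arc preserves out-degree minus in-degree at every point. So the multigraph is balanced. Partition it into closed walks and delete the dummy arcs.
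\end{proof}

\begin{theorem}[Upper Bound on the Gap]\label{thm:upper}
Every instance with $h$ speeds satisfies $\Ohf\le\beta_h\Otr$.
\end{theorem}

\begin{proof}
Take a schedule of minimum travel cost. We treat each connected component of the union of its routes separately, so assume that this union is connected and has positive length. Choose $l$ by Lemma~\ref{lem:threshold}; then there is at least one fast drone. Give each fast drone its walk from Lemma~\ref{lem:decomp}. A drone executes a package arc by carrying that package along its original trajectory.

Let $Y$ be the set of points on the new routes, including the depots of fast drones and the inner points of trajectories. Suppose that an unassigned closed walk has an arc with an endpoint in $Y$. A drone that visits this point can set down its load, execute the closed walk, and resume. Repeat this, updating $Y$, as long as possible. At the end, every arc with an endpoint in $Y$ is assigned, so all its points lie in $Y$.

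We claim that $Y$ contains all original routes. Because of the reverse arcs, each slow route is contained in $Y$ or disjoint from it. Suppose that a fast drone leaves $Y$ in the original schedule, and take the earliest such move. It cannot be an empty move. So it carries a package whose arc is unassigned, and the source of this package is outside $Y$. An earlier move brought the package into $Y$. That move was made by a fast drone, which must have left $Y$ earlier still, a contradiction. Hence $Y$ contains all fast routes, and by connectivity all slow routes.

It follows that every closed walk has been assigned. The new schedule is handover-free and costs at most $w_lT_l\le\beta_h\Otr$.
\end{proof}

For the matching example, we make the slower drones numerous and short-lived. The faster drones then wait for only a negligible part of their working time.

\begin{theorem}[Lower Bound on the Gap]\label{thm:box}
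For every $h$ and $\varepsilon>0$ there is an instance with $h$ speeds and $\Ohf\ge(\beta_h-\varepsilon)\Oct>0$.
\end{theorem}

\begin{proof}
Let $p_l=T_l=2^{1-l/h}$ and $n_l=T_{l-1}-T_l$, which agrees with~\eqref{eq:T}. For a large integer $H$, put $H_l=H^{h+1-l}$. Let $X=\prod_l\{0,\dots,H_l\}$ with $d(z,z')=\sum_ln_l|z_l-z_l'|$. For each $z$ in $B=\prod_l\{0,\dots,H_l-1\}$, there is a package from $z$ to $z+(1,\dots,1)$. There is a drone of level $l$ at each point with $z_l=0$. Put $E_l=\sum_{i>l}H_i$. There are fewer than $|X|/H_l$ drones of level $l$, so the sum of $E_l$ over all drones is $o(|B|)$ as $H\to\infty$. Also $|X|=(1+o(1))|B|$.

A preemptive schedule works in phases $l=h,\dots,1$. In phase $l$, each drone of level $l$ flies along its line in direction $l$ and advances every package on that line by one step. The phase lasts $n_lH_l/p_l\le H_l$, so it starts by time $E_l$. Therefore
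\[
\Oct\le|X|\sum_l\frac{n_l}{p_l}+o(|B|)=\Bigl(\frac1{\beta_h}+o(1)\Bigr)|B|.
\]

In a handover-free schedule, consider a drone of level $l$ that delivers $k$ packages. It moves at least $k$ steps forward in every coordinate. Hence it moves at least $k-H_i$ steps backward in each coordinate $i>l$. It travels at least $kT_l-E_l$, which takes time at least $k-E_l$. Summing over the drones gives $\Ohf\ge|B|-o(|B|)$.
\end{proof}

By~\eqref{eq:chain}, the two theorems determine the gap under both objectives.

\section{Long-Haul Min-Sum CD}\label{sec:alg}

Let $\MST$ be the minimum length of a spanning tree on the sources and one depot of level $1$. An instance is \emph{$\theta$-long-haul} if $\MST\le\theta\sum_id(s_i,t_i)$.

\begin{theorem}\label{thm:alg}
A non-preemptive schedule of cost at most $\beta_h\Otr+2w_1\MST$ can be computed in polynomial time. On $\theta$-long-haul instances, this is a $(\beta_h+2\theta)$-approximation of the preemptive optimum under both objectives.
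\end{theorem}

\begin{proof}
For each $l$, compute a minimum-length assignment that gives every package a distinct predecessor. A predecessor is a drone of level at most $l$ or a package, possibly the same one. The length is the distance from its depot or target to the source in question. The packages then form paths from depots, and cycles. By Lemma~\ref{lem:decomp} and the triangle inequality, their total length is at most the value $T_l$ of a schedule of minimum travel cost.

The level-$1$ drone of the spanning tree first walks around the doubled tree. It executes each cycle when it first reaches one of the cycle's sources. Then every drone executes its own path, without waiting for the others. The cost is at most $w_lT_l+2w_1\MST$. Return the best of the $h$ schedules, and apply Lemma~\ref{lem:threshold} and~\eqref{eq:chain}.
\end{proof}

\section{Hardness of Preemptive Min-Sum CD with Free Waiting}\label{sec:hard}

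In this section, cost means travel cost. We reduce from Label Cover.

\begin{lemma}[Label Cover \cite{ALMSS,Raz,Fei}]\label{lem:LC}
For every $\delta>0$ there are $q,q',\Delta$ such that the following problem is NP-hard. The input is a $\Delta$-regular bipartite graph with sides $U,V$ and a surjection $\pi_{uv}:[q]\to[q']$ for each edge. Distinguish \emph{yes-instances}, where some labeling $\ell$ has $\pi_{uv}(\ell(u))=\ell(v)$ on all edges, from \emph{no-instances}, where every labeling satisfies this on at most a $\delta$ fraction of the edges.
\end{lemma}

The usual statement has constant degrees $d_U,d_V$ on the two sides. Replacing each $u$ by $d_U$ twins and each $v$ by $d_V$ twins makes the graph regular and preserves the value.

We use no-instances as follows. Choose $v$ uniformly, and two independent uniform neighbors $u,u'$. Draw labels $a,a'$ independently, from any distributions that depend only on $u$ and only on $u'$, respectively. Then
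\begin{equation}\label{eq:agree}
\Pr[\pi_{uv}(a)=\pi_{u'v}(a')]\le\delta,
\end{equation}
since $\pi_{u'v}(a')$ defines a random labeling of $V$.

In our construction, each package has one shortest path for each label. The path alternates between \emph{arms}, meant for the fastest drones, and \emph{segments}, on which all other speeds alternate rapidly. In a yes-instance, the chosen segments cross each other at every vertex, so a drone that drops a package always finds another. In a no-instance, almost all chosen segments are far apart. A drone must then travel along two arms to get from one to the next, and this cancels its advantage. Point requests between the arms add a second loss.

\subsection{Construction}

\paragraph{Parameters.}
Fix $h\ge2$, positive integers $n_1,\dots,n_h$, a number $0<\varepsilon<1/8$, and $\kappa\in\{0,1/e\}$. Put $n_*=n_2+\dots+n_h$, so that $T_1=n_1+2n_*$. The weights are $w_l=T_1/T_l\in[1,2)$. The following constants are chosen in order. None depends on the size of the input.
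\begin{enumerate}
\item Choose an integer $M\ge2$ such that $\gamma=Mn_1$ satisfies $n_*\le2\varepsilon\gamma$. Take a word containing each letter $l\ge2$ exactly $n_l$ times. The \emph{pattern} is this word repeated $2M$ times; it has length $\mu=2Mn_*$. Let $D=\lceil(2\gamma+n_*)/\varepsilon\rceil$.
\item Take a $(\mu+1)$-regular bipartite graph $F$ of girth greater than $2D+2$~\cite{ES}. Identify each side with $\Z_C$. By taking disjoint copies, assume $(1-1/C)^C\ge1/e-\varepsilon$. Split $F$ into perfect matchings $\nu_0,\dots,\nu_\mu$, viewed as bijections from left to right. A \emph{short path} joins two distinct left vertices by at most $2D+2$ edges. Let $\Omega$ be the number of short paths, counted with direction.
\item Apply Lemma~\ref{lem:LC} with $\delta=\varepsilon/(2\Omega+2C^2)$, and put $\eta=\delta/q^2$.
\item Take an integer $R\ge\max\{8(Cq)^2/\eta^2,(\mu+2\gamma)/\varepsilon^2\}$. A \emph{layer} is a triple $t=(\mathbf i,f,r)$ with $\mathbf i\in[\Delta]^{\Z_C}$, $f:[q']\to\Z_C$ and $r\in[R]$. The $R$ layers with the same $(\mathbf i,f)$ form a \emph{block}. Number the layers $1,\dots,L$. Put $\Lambda=L(\mu+2\gamma)$ and $g=\lceil2\Lambda/\varepsilon\rceil+3$.
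\item Choose $N$ and permutations $\sigma_{t,c,a},\sigma'_{t,c,a},\rho_{t,c,i},\tau_c$ of $\Z_N$ as in Lemma~\ref{lem:perm} below. Here $t\in[L]$, $c\in\Z_C$, $a\in[q]$ and $0\le i\le\mu$.
\item Take a sufficiently large integer $H$, and put $H_l=H^{h+1-l}$.
\end{enumerate}
Split the Label Cover graph into $\Delta$ perfect matchings. For $t=(\mathbf i,f,r)$, let $u(t,c,v)$ be the partner of $v$ in matching number $\mathbf i_c$. For fixed $t$ and $c$, this is a bijection from $V$ to $U$.

\paragraph{The Base Graph.}
All edges of the graph $G_0$ have length $1$. Apart from the links defined below, each edge has an orientation and a \emph{class} in $[h]$. Drones may traverse edges in both directions. The graph has three kinds of named vertices:
\begin{itemize}
\item \emph{terminals} $s(c,u,x)$ for $c\in\Z_C$, $u\in U$, $x\in\Z_N$;
\item \emph{checkpoints} $(t,v,j,k)$ for $t<L$, $v\in V$, $j\in\Z_C$, $k\in\Z_N$;
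\item \emph{hubs} $(t,v,b,y,k)$ for $t\le L$, $v\in V$, $b\in[q']$, $y\in\Z_C$, $k\in\Z_N$.
\end{itemize}
Terminals and checkpoints are called \emph{stops}. For each $(t,v,b,c,k)$ there is a \emph{segment}. It is a directed path of $\mu$ new edges whose classes spell the pattern. Its vertex number $i$, for $0\le i\le\mu$, is the hub $(t,v,b,\nu_i(c),\rho_{t,c,i}(k))$.

For each of the $m_0=C|U|N$ triples $(c,u,x)$ there is a \emph{bundle}. It consists of $q$ \emph{branches} from its source $s(c,u,x)$ to its target $s(c,u,\tau_c(x))$. To define branch $a$ in layer $t=(\mathbf i,f,r)$, let $v$ satisfy $u(t,c,v)=u$, and let $b=\pi_{uv}(a)$. In this layer the branch uses
\[
\text{segment }(t,v,b,c,\sigma_{t,c,a}^{-1}(x))
\quad\text{and checkpoint }(t,v,c+f(b),(\sigma'_{t,c,a})^{-1}(x)),
\]
with no checkpoint if $t=L$. The branch runs through its source, its first segment, its first checkpoint, its second segment, and so on, to its last segment and its target. Consecutive items are joined by an \emph{arm}, a directed path of $\gamma$ edges of class $1$ with new inner vertices. So every arm belongs to one bundle and joins a stop to an end of a segment. Every branch has length $\Lambda$. Since the maps $\pi_{uv}$ are onto, every vertex lies on a branch.

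Finally, list the terminals in lexicographic order and join consecutive ones by \emph{links}. At the first terminal, add one loop of each class.

\paragraph{The Instance.}
The infinite graph $G$ has a copy of each vertex of $G_0$ at each \emph{position} $z\in\Z^h$. Each edge of class $l$ is copied so that it leads from position $z$ to $z+e_l$, where $e_l$ is the $l$th unit vector. Links keep the position. The links and loops connect all terminals, so $G$ is connected.

All branches have the same sequence of classes. Hence each bundle has a copy $(c,u,x;z)$ whose source is at position $z$. We give the same \emph{tag} $z$ to the copies of segments and checkpoints on its branches. This is consistent, because their positions are determined by $z$ and the layer.

Let $B=\prod_l\{0,\dots,H_l-1\}$ and $B^+=\prod_l\{0,\dots,H_l+\Lambda\}$. The instance is as follows.
\begin{itemize}
\item $X$ consists of the vertices with position in $B^+$, and $d$ is the distance in $G$.
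\item Each vertex of $X$ with $z_l=0$ is the depot of $\mu$ drones of level $l$.
\item Each bundle with tag in $B$ has a package from its source to its target.
\item If $\kappa=1/e$, each checkpoint with tag in $B$ has a point request.
\end{itemize}
Below, ``package'' refers only to the packages of bundles. Let $Z=m_0|B|L$ be the number of pairs of a package and a layer. Distances within $X$ are polynomially bounded and $h$ is fixed, so breadth-first search computes $d$ in polynomial time.

\paragraph{The Permutations.}
The \emph{skeleton} of $G_0$, or of $G$, has a node for each bundle, segment, hub and stop. A bundle is joined to each segment and stop that it uses, with one edge for its source, one for its target, and one for each other use by a branch. We call these neighbors its \emph{stations}. A segment is joined to its hubs. Links and loops, or their copies, are kept.

Consider a short path $\omega$ in $F$ from $c$ to $c'$. Following its sequence of matchings through the segment--hub edges of the skeleton of $G$ leads
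\begin{equation}\label{eq:omega}
\text{from segment }(t,v,b,c,k;z)\text{ to segment }(t,v,b,c',\rho_{t,\omega}(k);z+o_\omega).
\end{equation}
Here $\rho_{t,\omega}$ is a product of permutations $\rho_{t,\cdot,\cdot}$ and their inverses, and $o_\omega\in\Z^h$ depends only on $\omega$. Suppose that two distinct segments of $G$ are joined by a walk of at most $D$ segment edges. Then they are related as in~\eqref{eq:omega}. Indeed, a shortest segment--hub path between them has at most $2D+2$ edges. It projects to a non-backtracking walk in $F$, which is a short path by the girth of $F$.

Suppose that permutations $\phi_{t,1},\dots,\phi_{t,s}$ are given for every layer $t$. We say that they \emph{mix} if, for every block and all $A_1,\dots,A_s\subseteq\Z_N$,
\[
\Bigl|\Pr_{t,k}\bigl[\phi_{t,j}(k)\in A_j\text{ for all }j\bigr]-\prod_j\frac{|A_j|}{N}\Bigr|\le\eta,
\]
where $t$ is uniform in the block and $k$ is uniform in $\Z_N$.

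\begin{lemma}\label{lem:perm}
One can choose $N$ and the permutations, independently of the Label Cover instance, so that:
\begin{enumerate}
\item[(a)] the $Cq$ permutations $\sigma'_{t,c,a}$ mix;
\item[(b)] for every short path $\omega$ from $c$ to $c'$ and all $a,a'$, the two permutations $\sigma_{t,c,a}$ and $\sigma_{t,c',a'}\circ\rho_{t,\omega}$ mix;
\item[(c)] for all but an $\varepsilon$ fraction of the packages, the ball of radius $g$ around its bundle in the skeleton of $G$ induces a tree.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all permutations independently and uniformly, and let $N\to\infty$. Each family in (a) and (b) consists of $s\le Cq$ independent uniform permutations per layer; in (b) this uses $c\ne c'$. Fix a block and sets $A_j$. The probability in the definition of mixing has expectation $\prod_j|A_j|/N$. Swapping two values of one permutation changes it by at most $2/(RN)$. Expose the $sRN$ values one at a time. By Azuma's inequality, a deviation above $\eta$ has probability at most $2\exp(-\eta^2RN/(8s))\le2e^{-sN}$. There are $2^{sN}$ choices of sets, and a bounded number of families and blocks. So (a) and (b) hold with probability $1-o(1)$.

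For (c), define a multigraph $S$ that does not depend on the input. Its nodes are bundles $(c,x)$, segments $(t,c,k)$, hubs $(t,y,k)$, checkpoints $(t,k)$ and terminals $x$. For all values of the indices, join
\begin{itemize}
\item segment $(t,c,k)$ to bundle $(c,\sigma_{t,c,a}(k))$ and to hub $(t,\nu_i(c),\rho_{t,c,i}(k))$;
\item checkpoint $(t,k)$ to bundle $(c,\sigma'_{t,c,a}(k))$;
\item bundle $(c,x)$ to terminals $x$ and $\tau_c(x)$, and terminal $x$ to terminal $x+1$.
\end{itemize}
The degrees of $S$ are bounded independently of $N$, and its only cycle without random edges has length $N$. Exploring a ball of radius $g$ reveals $O(1)$ random edges. Each of them closes a cycle of length at most $2g+1$ with probability $O(1/N)$. By Markov's inequality, with probability $1-o(1)$, all but an $\varepsilon/2$ fraction of the bundles of $S$ have a ball that induces a tree.

Forgetting indices maps the skeleton of $G_0$, without its loops, to $S$. This map is injective on the edges at each node. So if a ball in $S$ induces a tree, then so do the balls around the preimages of its center. The loops lie in the balls of only $O(1)$ of the $m_0\ge N$ bundles. The same injectivity holds for the map from the skeleton of $G$ to that of $G_0$. This gives (c).
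\end{proof}

The permutations have constant size, so the reduction is deterministic.

\subsection{Completeness}

\begin{lemma}\label{lem:yes}
For a yes-instance, $\Otr\le(1+\varepsilon)\,2MZ\,T_1\sum_ln_l/T_l$.
\end{lemma}

\begin{proof}
Let $\ell$ satisfy all edges. In $G_0$, select branch $\ell(u)$ of every bundle $(c,u,x)$. A segment $(t,v,b,c,k)$ is then selected exactly once if $b=\ell(v)$, and otherwise not at all. A checkpoint $(t,v,j,k)$ lies on exactly one selected branch, which has $c=j-f(\ell(v))$.

For each class, the selected edges have equal in-degree and out-degree at every vertex. At stops and inside arms, this is clear. A hub with $b=\ell(v)$ is vertex number $i$ of exactly one selected segment for each $i=0,\dots,\mu$. So one selected arm enters it and one leaves it, and each occurrence of a letter in the pattern contributes one entering and one leaving edge. Other hubs meet no selected edge.

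Now take all copies of the selected edges of class $l$ with both ends in $X$. They increase $z_l$ and keep the other coordinates. Hence they split into directed paths that start on the face $z_l=0$, at most $\mu$ from each vertex. Give each path to a drone of level $l$.

Execute the edges of all classes in increasing order of the coordinate sum of their tails. Each edge lies on the selected branch of at most one package, and the drone that traverses the edge carries this package. All packages are delivered. All point requests are served, because a drone can set down its load at a checkpoint. The cost is at most $|B^+|m_0L\cdot2M\sum_lw_ln_l$, and $|B^+|\le(1+\varepsilon)|B|$ for large $H$.
\end{proof}

\subsection{Soundness}

Fix a no-instance and a schedule of cost at most $2m_0|B|\Lambda$. Replace every move by a shortest path in $G$. Call a package \emph{good} if its ball in Lemma~\ref{lem:perm}(c) induces a tree and its trajectory has length at most $\Lambda/\varepsilon$. All weights are at least $1$ and drones have unit capacity. So the total length of the trajectories is at most the cost, and at least a $1-3\varepsilon$ fraction of the packages are good.

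\begin{lemma}\label{lem:traj}
Every good package has a branch such that its trajectory traverses, in the forward direction, all arms and all but at most $\varepsilon L$ segments of this branch.
\end{lemma}

\begin{proof}
Erase cycles from the trajectory to obtain a simple path $Q$. It uses each arm completely or not at all.

Map hubs and stops to their skeleton nodes, and inner vertices of arms to their bundles. Each edge of $G$ then corresponds to a skeleton walk of length at most $2$, possibly through a segment node. This walk meets a bundle only if the edge lies on one of that bundle's arms. By the choice of $g$, all walks considered below map into the tree around the package's bundle, and so do the stations of the bundles they meet.

The stations of a bundle $P$ are its neighbors in this tree. Therefore a walk that uses no arm of $P$ cannot join two different stations of $P$. Let $\Theta_P$ be the graph whose vertices are the stations of $P$ and whose edges are its arms. It consists of $q$ internally disjoint paths with $2L$ edges each. We conclude that if a walk uses every arm completely and once, or not at all, then the arms of $P$ on it form a trail in $\Theta_P$.

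Apply this to $Q$ and the package's own bundle. The trail leads from source to target and visits each of them only once, so it is a single branch. For a segment $\Sigma$ of this branch, let $Q_\Sigma$ be the part of $Q$ between the two adjacent arms. It leads from the first hub of $\Sigma$ to the last.

If $Q_\Sigma$ uses no arm, it uses only segment edges. The segments that belong to the tree form a forest in $G$, so $Q_\Sigma=\Sigma$. Otherwise $Q_\Sigma$ uses an arm of some bundle $P$. Close $Q_\Sigma$ by walking back along $\Sigma$. The arms of $P$ on this closed walk form a nonempty closed trail in $\Theta_P$, so $Q_\Sigma$ has at least $L$ edges. The paths $Q_\Sigma$ are edge-disjoint. Hence this case occurs at most $\Lambda/(\varepsilon L)=(\mu+2\gamma)/\varepsilon\le\varepsilon L$ times.
\end{proof}

Label each good package by this branch, and label the other packages arbitrarily. A segment of $G$ is \emph{used} if it lies on the branch given by some package's label. A used segment is \emph{isolated} if no walk of at most $D$ segment edges joins it to a different used segment. A checkpoint with tag in $B$ is \emph{vacant} if it lies on none of these branches.

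\begin{lemma}\label{lem:count}
For all but at most $\varepsilon Z$ pairs of a package and a layer, the package's segment in that layer is isolated. At least $(1/e-3\varepsilon)Z$ checkpoints are vacant.
\end{lemma}

\begin{proof}
Let $\lambda_{c,u,z}(a)$ be the fraction of $x\in\Z_N$ for which package $(c,u,x;z)$ has label $a$. Write $u_c=u(t,c,v)$ and $\pi_c=\pi_{u_cv}$. For fixed $v$, these are constant on each block. For a uniform block, the $u_c$ are independent uniform neighbors of $v$, and $f$ is uniform and independent of them.

Fix a short path $\omega$ from $c$ to $c'$, and a tag $z\in B$ with $z'=z+o_\omega\in B$. Count the pairs of a package with tag $z$ and a layer in which $\omega$ leads from the package's segment to a used segment. By~\eqref{eq:omega}, this count is at most the number of tuples $(t,v,k,a,a')$ such that $\pi_c(a)=\pi_{c'}(a')$ and the packages
\[
(c,u_c,\sigma_{t,c,a}(k);z)\quad\text{and}\quad(c',u_{c'},\sigma_{t,c',a'}(\rho_{t,\omega}(k));z')
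\]
have labels $a$ and $a'$. Fix $v,a,a'$ and a block. By Lemma~\ref{lem:perm}(b), the condition on the labels holds for a fraction at most $\lambda_{c,u_c,z}(a)\lambda_{c',u_{c'},z'}(a')+\eta$ of the pairs $(t,k)$. By~\eqref{eq:agree}, the number of tuples is therefore at most $L|V|N(\delta+q^2\eta)=2\delta L|V|N$. Summing over $z$ and $\omega$ gives at most $2\delta\Omega Z\le\varepsilon Z$.

For the second claim, pretend that layer $L$ has checkpoints too. Fix $z\in B$, $v$, $j$ and a block, and let $J_c=\{a:c+f(\pi_c(a))=j\}$. The checkpoint $(t,v,j,k;z)$ is vacant exactly when, for all $c$ and all $a\in J_c$, package $(c,u_c,\sigma'_{t,c,a}(k);z)$ does not have label $a$. By Lemma~\ref{lem:perm}(a), the fraction of such pairs $(t,k)$ is at least
\[
\prod_c\prod_{a\in J_c}\bigl(1-\lambda_{c,u_c,z}(a)\bigr)-\eta
\;\ge\;\prod_c\bigl(1-\lambda_{c,u_c,z}(J_c)\bigr)-\eta .
\]
The last product is the probability that $c+f(\pi_c(a_c))\ne j$ for all $c$, where the labels $a_c$ are drawn independently from $\lambda_{c,u_c,z}$.

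Now average over $v$ and the block. By~\eqref{eq:agree}, the values $\pi_c(a_c)$ are pairwise distinct except with probability at most $C^2\delta$. If they are distinct, their images under $f$ are independent and uniform. The vacant fraction is thus at least $(1-1/C)^C-C^2\delta-\eta\ge1/e-2\varepsilon$. There are $Z$ checkpoints in this count, and removing layer $L$ loses at most $Z/L\le\varepsilon Z$ of them.
\end{proof}

It remains to bound what a drone can gain on isolated segments. For a drone of level $l$, let $\Phi_l(z)=\sum_{i>l}z_i$. The \emph{adjusted cost} of a walk with $n$ steps from position $z$ to position $z'$ is
\[
w_ln+(1-\varepsilon)w_l\bigl(\Phi_l(z')-\Phi_l(z)\bigr).
\]
It is additive over steps. Each step has adjusted cost between $\varepsilon$ and $4$, and each step on an arm has adjusted cost $w_l$. A step is \emph{paid} if it traverses an edge of an isolated segment in the forward direction. For a walk $W$, let $\paid(W)$ count its paid steps and $\arm(W)$ its steps on arms.

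\begin{lemma}\label{lem:charge}
For every level, a walk $W$ in $G$ between two stops has adjusted cost at least $(1-\varepsilon)(\arm(W)+2\,\paid(W))$.
\end{lemma}

\begin{proof}
Let the level be $l$, and write $w=w_l$ and $\Gamma=2\gamma(w-1)+n_*$. Give a segment edge the \emph{gain} $2-2w$ if its class exceeds $l$, and $2-w$ otherwise. Any $n_*$ consecutive edges of a segment have total gain
\[
2n_*-w\Bigl(n_*+\sum_{i>l}n_i\Bigr)=2n_*-w(T_l-n_1)=(w-1)n_1\ge0,
\]
because $wT_l=T_1=n_1+2n_*$. A subpath of a segment consists of at most $2M$ such groups and fewer than $n_*$ further edges, each of gain at most $1$. So its gain is at most $\Gamma$.

Define the \emph{profit} of a walk as $2(1-\varepsilon)$ times its number of paid steps, minus its adjusted cost. We first show that every walk on segment edges has profit at most $\Gamma$.

Suppose that such a walk has $n$ steps and that both its ends lie on one segment. Let $s$ be the change of the coordinate sum along the walk, and $y$ the change of $\Phi_l$. Then $n\ge|s|\ge|y|$. The walk has $(n+s)/2$ forward steps, so its profit is at most
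\[
(1-\varepsilon)(n+s)-wn-(1-\varepsilon)wy .
\]
This expression decreases in $n$, so we may put $n=|s|$. For $s\le0$ it is then at most $0$. For $s>0$ it is at most $2s-ws-wy$, since $wy\le2s$. This is the gain of the subpath between the two ends, so it is at most $\Gamma$.

For a general walk on segment edges, group the sequence of its paid steps into maximal runs on one segment. From the first to the last step of a run, the profit is at most $\Gamma$. Between two runs, the walk makes more than $D$ unpaid steps, by isolation. These have adjusted cost at least $\varepsilon D\ge\Gamma$. Hence the total profit is at most $\Gamma$.

Now cut $W$ at every visit to a stop. It suffices to treat one piece $W'$. If $W'$ reaches no hub, it has no paid steps and the bound is immediate. Otherwise it starts and ends by crossing an arm, so $\arm(W')\ge2\gamma$. In between, whenever it enters an arm, it returns to the same hub. Its segment steps therefore form a single walk. So the adjusted cost of $W'$ is at least
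\[
w\,\arm(W')+2(1-\varepsilon)\paid(W')-\Gamma
\;\ge\;\arm(W')-n_*+2(1-\varepsilon)\paid(W').
\]
Finally, $n_*\le2\varepsilon\gamma\le\varepsilon\,\arm(W')$.
\end{proof}

\begin{lemma}\label{lem:no}
For a no-instance, $\Otr\ge(1-8\varepsilon)\,2MZ\,(T_1+\kappa n_1)$.
\end{lemma}

\begin{proof}
The bound is less than $2m_0|B|\Lambda$, so it suffices to consider the schedule fixed above. Extend each drone's walk by at most $\Lambda$ steps at each end, so that it starts and ends at terminals of $G$. The original ends have positions in $B^+$. For a drone of level $l$, the adjusted cost of the extended walk therefore exceeds its true cost by at most $8\Lambda+2\sum_{i>l}(H_i+\Lambda)$. There are at most $\mu|V(G_0)||B^+|/H_l$ such drones, and $|V(G_0)|=O(m_0)$. So the total excess is $O(Z/H)$, with a constant independent of $H$ and of the input. For large $H$ it is at most $\varepsilon Z$.

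Let $\arm$ and $\paid$ be the totals over all extended walks. Each step carries at most one package. Lemmas~\ref{lem:traj} and~\ref{lem:count} thus give $\paid\ge(1-5\varepsilon)\mu Z$. The good packages also account for at least $(1-3\varepsilon)2\gamma Z$ steps on arms of their labeled branches.

If $\kappa=1/e$, every vacant checkpoint is visited. The visiting walk starts and ends at terminals, so it makes at least $2\gamma$ steps on the arms at this checkpoint. These arms lie on no labeled branch and meet no other checkpoint. By Lemma~\ref{lem:count}, for either value of $\kappa$ we get $\arm\ge(1-6\varepsilon)(1+\kappa)2\gamma Z$.

By Lemma~\ref{lem:charge}, the cost of the schedule is at least
\[
(1-\varepsilon)(1-6\varepsilon)\bigl(2\gamma(1+\kappa)+2\mu\bigr)Z-\varepsilon Z .
\]
The claim follows, since $2\gamma(1+\kappa)+2\mu=2M(T_1+\kappa n_1)\ge1$.
\end{proof}

\subsection{Inapproximability Bounds}

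The number $\varepsilon$ was arbitrary. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, it is therefore NP-hard to approximate $\Otr$ with $h$ speeds within any constant smaller than
\begin{equation}\label{eq:ratio}
\frac{1+\kappa\,n_1/T_1}{\sum_{l=1}^hn_l/T_l}.
\end{equation}
This expression is continuous and invariant under scaling of the $n_l$. So the conclusion holds for all positive real $n_l$.

\begin{theorem}[Threshold for Long-Haul Instances]
For all fixed $h\ge2$ and $\theta>0$, it is NP-hard to approximate $\Otr$ within any constant smaller than $\beta_h$ on $\theta$-long-haul instances with $h$ speeds.
\end{theorem}

\begin{proof}
Take $\kappa=0$ and $T_l=2^{1-l/h}$. Then~\eqref{eq:ratio} equals $\beta_h$. The sources are exactly the terminals with position in $B$. The copies of links and loops connect them by edges of length $1$, and they include a depot of level $1$. So $\MST\le m_0|B|$. Every package has length $\Lambda$, because its coordinate sum must grow by $\Lambda$ and each step changes it by at most $1$. Since $\Lambda\ge1/\varepsilon$, the instance is $\theta$-long-haul once $\varepsilon\le\theta$.
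\end{proof}

Thus the factor $\beta_h$ in Theorem~\ref{thm:alg} is optimal unless $\mathrm P=\mathrm{NP}$. This remains so if the coefficient $2$ of $w_1\MST$ is replaced by any constant and preemptive output is allowed.

\begin{theorem}[General Instances]
For every fixed $h\ge2$, it is NP-hard to approximate $\Otr$ on instances with $h$ speeds within any constant smaller than
\[
\alpha_h=\frac{3+1/e}{1+3(h-1)\bigl((3/2)^{1/(h-1)}-1\bigr)} .
\]
In particular, $\alpha_{10}>3/2$, and $\alpha_h$ tends to $(3+1/e)/(1+3\ln(3/2))>1.519$.
\end{theorem}

\begin{proof}
Take $\kappa=1/e$, $T_0=2$, and $T_l=(3/2)^{(h-l)/(h-1)}$ for $l\ge1$. Then $n_1/T_1=1/3$ and $n_l/T_l=(3/2)^{1/(h-1)}-1$ for $l\ge2$, so~\eqref{eq:ratio} equals $\alpha_h$. Its numerator exceeds $3.3678$. Its denominator is less than $2.2443$ for $h=10$, and the limit of the denominator is less than $2.2164$.
\end{proof}

\section{Conclusion}\label{sec:concl}

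For unit-capacity drones with $h$ speeds, handovers save exactly a factor $\beta_h$ in the worst case, under both objectives. When waiting is free, no polynomial-time algorithm can turn this saving into a better worst-case ratio on long-haul instances, unless $\mathrm P=\mathrm{NP}$. For general instances with free waiting, the best achievable ratio then lies between $1.519$ and the value $24$ obtained by combining~\cite{ELZ} with~\cite{BCD}.

The schedule in Lemma~\ref{lem:yes} needs slow drones with short routes at late times, so its completion cost is large. Whether the two hardness bounds also hold when waiting is charged remains open.

\end{document}
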